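# Sharp Finite-Particle Guarantees for the Policy Learned by the Dual Ensemble Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual ensemble Kalman filter (EnKF) of Joshi, Taghvaei, Mehta and Meyn solves a linear quadratic (LQ) control problem in dimension $d$ with $N$ interacting simulations. Its original error bound concerns the empirical covariance, whereas the control law uses the inverse of that matrix. We analyze the control law itself. For every linear model, every horizon and every $N\ge d+3$, the expected $H_2$ cost of the learned policy is at most $(N-1)/(N-d-2)$ times the optimal cost. This factor is the best possible, and it needs no controllability, observability or stability hypothesis. For controllable and observable models, we also show that the $p$-th moment of the gain error is $O(N^{-p/2})$, uniformly in time, when $N>d+2p$, and is infinite otherwise.

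## 1. Introduction

Reinforcement learning (RL) algorithms are commonly trained on a simulator. A basic question is how many simulations are needed before the resulting policy is nearly optimal. We study this question for the LQ problem

$$
\min_u\ \int_0^T\Big(\tfrac12|Cx_t|^2+\tfrac12u_t^\top Ru_t\Big)dt+\tfrac12x_T^\top P_Tx_T,\qquad \dot x_t=Ax_t+Bu_t,\quad x_0=x, \tag{1}
$$

with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$.

The dual EnKF of Joshi, Taghvaei, Mehta and Meyn [1] runs $N$ coupled copies of the model. Their empirical covariance $S_t^{(N)}$ approximates $S_t=P_t^{-1}$, where $P_t$ solves the Riccati equation. The main error estimate [1, Prop. 3] is

$$
\mathsf E\|S_t^{(N)}-S_t\|_F\le \frac{C_1}{\sqrt N}+C_2e^{-2\lambda(T-t)}\,\mathsf E\|S_T^{(N)}-S_T\|_F. \tag{2}
$$

It assumes a uniform stability property of the Riccati flow, which [1] notes is known when $C$ has full rank. Its constants depend on the model. Moreover, the gain is computed from $(S_t^{(N)})^{-1}$, so (2) bounds neither the mean error of the gain nor the expected cost of using it.

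*Our aim is to bound these two quantities, with the best constant and the fewest particles.*

### 1.1 Contributions of this paper

**1.** The learned policy is optimal in expectation up to the factor $(N-1)/(N-d-2)$, for every model and horizon. No smaller factor is valid (Prop. 1).

**2.** The covariance satisfies explicit error bounds for every model and every $N\ge2$. The leading term is the error of independent sampling (Prop. 2).

**3.** Under controllability and observability alone, the estimate (2) holds and extends to all moments of the inverse covariance and of the gain. We find the exact number of particles that each moment requires (Prop. 3).

All three results concern the unmodified algorithm of [1].

### 1.2 Literature review

**(i) RL for LQ control.** Policy gradient methods converge from a stabilizing initial gain, with model-dependent constants [9, 10]. The dual EnKF was extended to stochastic and risk-sensitive problems in [2], which gives mean-square bounds when $C^\top C\succ0$. For a related discrete-time smoother, [8] obtains errors that are polynomial in $d$.

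**(ii) Error analysis of the EnKF.** The closest analysis is that of Bishop and Del Moral [3], surveyed in [4]. Their time-uniform bounds for the inverse covariance require both $C^\top C$ and $BR^{-1}B^\top$ to be nonsingular. Time-uniform results for discrete-time filters appear in [6, 7]. These works do not treat the cost of a control policy.

**(iii) Tools.** The formula for the Laplacian of $\log\det$ used below is classical in matrix shrinkage estimation [12]. For $d=1$, our Lemma 1(b) is an inequality of Casella and Hwang [13], and its reduction by equivariance is as in Hillier and Kan [14]. Lemma 2 uses the time-reversal idea behind fluctuation relations such as Jarzynski's [15].

### 1.3 Paper outline

Sec. 2 states the results and compares them with earlier bounds. Sec. 3 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. A chi-square variable with $k$ degrees of freedom and noncentrality $\nu$ is denoted $\chi_k^2(\nu)$. We set $G=C^\top C$, $\sigma=BR^{-1/2}$ and $\Sigma=\sigma\sigma^\top$.

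## 2. LQ problem

Unless stated otherwise, $A,B,C,R$ are arbitrary continuous functions of time, with $R\succ0$ and $P_T\succ0$. The optimal gain is $K_t=-R^{-1}B^\top P_t$, where

$$-\dot P_t=A^\top P_t+P_tA+G-P_t\Sigma P_t .$$

A linear policy $u_t=\hat K_tx_t$ has cost $J(\hat K;x)=\frac12x^\top\hat P_0x$, where

$$-\dot{\hat P}_t=(A+B\hat K_t)^\top\hat P_t+\hat P_t(A+B\hat K_t)+G+\hat K_t^\top R\hat K_t,\qquad \hat P_T=P_T.$$

Its $H_2$ cost is

$$\mathcal J(\hat K)=\tfrac12\int_0^T\mathrm{Tr}(\Sigma\hat P_t)\,dt.$$

This is the mean of the objective in (1) when $x_0=0$ and the actuators are disturbed by white noise of covariance $R^{-1}$, as in path integral control [11]. The gain $K$ minimizes both costs.

### 2.1 The dual EnKF

The particles of [1] evolve backward in time according to

$$
dY_t^i=AY_t^i\,dt+B\,d\overleftarrow\eta_t^i+\tfrac12S_t^{(N)}C^\top\big(CY_t^i+Cn_t^{(N)}\big)dt,\qquad Y_T^i\overset{\text{i.i.d.}}\sim\mathcal N(0,P_T^{-1}).
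$$

The $\eta^i$, $1\le i\le N$, are independent Wiener processes with covariance $R^{-1}$. The empirical mean is $n_t^{(N)}$, and $S_t^{(N)}$ is the empirical covariance with divisor $N-1$. The outputs are

$$P_t^{(N)}=(S_t^{(N)})^{-1},\qquad K_t^{(N)}=-R^{-1}B^\top P_t^{(N)}.$$

### 2.2 Main contribution: performance of the learned policy

The following result is proved in Appendix B.

**Proposition 1.** *Let $N\ge d+3$ and $\gamma_N=\frac{d+1}{N-d-2}$. Almost surely, $S_t^{(N)}\succ0$ on $[0,T]$, and the following statements hold.*

*(i) The gain satisfies*

$$
\mathsf E\int_0^T\big\|R^{1/2}(K_t^{(N)}-K_t)(S_t^{(N)})^{1/2}\big\|_F^2\,dt\ \le\ \gamma_N\int_0^T\big\|R^{1/2}K_tS_t^{1/2}\big\|_F^2\,dt, \tag{3}
$$

*with equality when $C=0$.*

*(ii) The $H_2$ cost satisfies*

$$
\mathsf E\,\mathcal J(K^{(N)})\ \le\ \frac{N-1}{N-d-2}\,\mathcal J(K). \tag{4}
$$

*For each $d$ and $N$, no smaller factor is valid for all horizons and models, even among time-invariant, controllable and observable models.*

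*(iii) There is a random variable $\zeta\ge0$ with $\mathsf E\zeta\le2\gamma_N\mathcal J(K)$ such that, for all $x\in\mathbb R^d$,*

$$J(K^{(N)};x)-J(K;x)\le\tfrac12\,\zeta\,x^\top P_0^{(N)}x.$$

### 2.3 Remarks

**1. Number of particles.** By (4), the expected cost is within a factor $1+\varepsilon$ of optimal once

$$N\ge d+2+\frac{d+1}{\varepsilon}.$$

This rule requires no knowledge of the model beyond its dimension. For $d=10$ and $N=1000$, the expected excess cost is below $1.2\%$.

**2. The worst case.** When $C=0$ the particles are independent, and $(N-1)/(N-d-2)$ is the bias factor of an inverse Wishart matrix. Thus the interaction never makes the relative error in (3) larger than it is for independent particles.

**3. Stability.** The expectation in (4) includes runs in which the closed loop is unstable for part of the horizon. No exceptional event is discarded, and the factor does not grow with $T$.

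### 2.4 Convergence and error analysis

Set $\mathcal I_t=\int_t^T\mathrm{Tr}(CS_uC^\top)\,du$. The next result also holds for every model, and is proved in Appendix C.

**Proposition 2.** *For every $N\ge2$ and $t\in[0,T]$,*

$$
\int_t^T\mathsf E\big\|S_u^{-1/2}(S_u^{(N)}-S_u)C^\top\big\|_F^2\,du\le\frac{d+1}{N-1}\,\mathcal I_t, \tag{5}
$$

$$
\mathsf E\big\|S_t^{-1/2}S_t^{(N)}S_t^{-1/2}-I\big\|_F\le\sqrt{\frac{d(d+1)}{N-1}}+\frac{d+1}{N-1}\,\mathcal I_t. \tag{6}
$$

The first term in (6) is the root-mean-square error of $N$ independent samples from $\mathcal N(0,S_t)$. The constant in (5) is sharp, because the integrands on its two sides agree at $u=T$.

Under the standing assumptions of [1], the errors are uniform in time. The proof is in Appendix D.

**Proposition 3.** *Let the model be time-invariant, with $(A,B)$ controllable and $(A,C)$ observable. Let $p\ge1$. The constants below are independent of $N$, $t$ and $T$.*

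*(i) For $N\ge2$, inequality (6) holds with $\mathcal I_t$ replaced by a constant, and $\mathsf E\|S_t^{(N)}-S_t\|^p\le c_pN^{-p/2}$.*

*(ii) If $N>d+2p$, then*

$$
\mathsf E\|P_t^{(N)}-P_t\|^p+\mathsf E\|K_t^{(N)}-K_t\|^p\le c_pN^{-p/2}. \tag{7}
$$

*(iii) If $d+1\le N\le d+2p$, both expectations in (7) are infinite at every $t$.*

For $N\le d$ the gain is undefined. Taking $p=2$, the infinite-horizon gain $K^\infty$ is learned with

$$\mathsf E\|K_0^{(N)}-K^\infty\|^2\le c\,(N^{-1}+e^{-\lambda T})$$

exactly when $N\ge d+5$.

### 2.5 Comparison to literature

| Result | Quantity | Model hypothesis | Particles | Constant |
|---|---|---|---|---|
| [1, Prop. 3] | $S^{(N)}$, first moment | uniform Riccati stability | any | model-dependent |
| [3, Eq. (2.10)] | $P^{(N)}$, $p$-th moment | $G\succ0$, $\Sigma\succ0$ | $N\gtrsim pd\,\mathrm{cond}(\Sigma)$ | model-dependent |
| [2, Thm. 4] | $S^{(N)},P^{(N)}$, second moment | controllable, $G\succ0$ | see below | model-dependent |
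| Prop. 3 | $P^{(N)},K^{(N)}$, $p$-th moment | controllable, observable | $N>d+2p$, exact | model-dependent |
| Prop. 1 | integrated gain error, $H_2$ cost | none | $N\ge d+3$ | $\gamma_N$, sharp |

The condition $\Sigma\succ0$ in [3] excludes every system with fewer inputs than states. Theorem 4 of [2] is stated for $N\ge d+1$; Prop. 3(iii) shows that its bound on $P^{(N)}$ needs $N\ge d+5$. Prop. 3(i) is a continuous-time counterpart of [6, Thm. 2.1]. It contains (2) and serves here as a step towards part (ii).

## 3. Conclusions

The worst-case ratio between the expected $H_2$ cost of the dual EnKF policy and the optimal cost is exactly $(N-1)/(N-d-2)$. For controllable and observable models, the gain has the same finite moments as under independent sampling, uniformly in time.

The sharp ratio concerns the time-varying policy. For a gain frozen at one time we obtain (7), whose constant is not explicit. Time-discretization error is not included.

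## Appendix A. Preliminaries

Throughout the appendices, **all quantities are indexed by the reversed time** $s=T-t$. Write $Q_s$ for the empirical covariance, and set

$$\Delta=Q-S,\qquad n=N-1,\qquad \theta=\frac{d+1}n.$$

For $N\ge d+3$ we have $1+\gamma_N=1/(1-\theta)$. The Riccati equations become

$$\dot S=\mathrm{Ricc}(S):=-AS-SA^\top-SGS+\Sigma,\qquad \dot P=A^\top P+PA+G-P\Sigma P.$$

The squared norms on the left of (5) and (3) are, respectively,

$$\mathcal E^S=\mathrm{Tr}(P\Delta G\Delta),\qquad \mathcal E^K=\mathrm{Tr}\big((Q^{-1}-P)\Sigma(Q^{-1}-P)Q\big).$$

Multiply the $d\times N$ matrix of particles on the right by a matrix whose $n$ columns form an orthonormal basis of $\mathbf 1^\perp$. The result $Z$ satisfies $Q=ZZ^\top/n$ and

$$dZ=b(Z)\,ds+\sigma\,dW,\qquad b(z)=-\big(A+\tfrac12qG\big)z,\quad q=zz^\top/n. \tag{A.1}$$

Here $W$ is a standard $m\times n$ Wiener process, and $Z_0$ has i.i.d. $\mathcal N(0,S_0)$ columns. Since $\mathrm{Tr}(z^\top b(z))\le\|A\|\|z\|_F^2$, the solution does not explode, and $\sup_{s\le T}\|Z_s\|$ has all moments. The diffusion part of the generator is $\mathcal D=\frac12\sum_j\mathrm{Tr}(\Sigma\nabla_{z_j}^2)$, where $z_j$ is the $j$-th column of $z$.

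Itô's rule gives $dQ=\mathrm{Ricc}(Q)ds+dM$, where $dM=(\sigma\,dW Z^\top+Z\,dW^\top\sigma^\top)/n$. For symmetric $\Lambda$,

$$
\begin{aligned}
(\mathrm{Tr}\,\Lambda\,dM)^2&=\tfrac4n\mathrm{Tr}(\Lambda Q\Lambda\Sigma)\,ds,\\
\mathrm{Tr}(\Lambda\,dM\,\Lambda\,dM)&=\tfrac2n\big[\mathrm{Tr}(\Lambda Q)\mathrm{Tr}(\Lambda\Sigma)+\mathrm{Tr}(\Lambda Q\Lambda\Sigma)\big]ds.
\end{aligned}\tag{A.2}
$$

Hence, as long as $Q\succ0$,

$$d\log\det Q=\big[-2\mathrm{Tr}A-\mathrm{Tr}(GQ)+(1-\theta)\mathrm{Tr}(\Sigma Q^{-1})\big]ds+\mathrm{Tr}(Q^{-1}dM). \tag{A.3}$$

Let $\Phi_{s,u}$ be the transition matrix of $F=-A-SG$. Since $d\Delta=(F\Delta+\Delta F^\top-\Delta G\Delta)ds+dM$, we have $\Delta=L-\Xi$, where

$$
L_s=\Phi_{s,0}\Delta_0\Phi_{s,0}^\top+\int_0^s\Phi_{s,u}\,dM_u\,\Phi_{s,u}^\top,\qquad
\Xi_s=\int_0^s\Phi_{s,u}\Delta_uG\Delta_u\Phi_{s,u}^\top\,du. \tag{A.4}
$$

As $\mathsf EL_s=0$ and $\Xi_s\succeq0$,

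$$\mathsf EQ_s\preceq S_s. \tag{A.5}$$

The under-bias (A.5) and determinant formulas of the type (A.3) appear in [3].

Finally, let $\xi$ be a standard Gaussian $d\times n$ matrix with $n\ge d$. For a unit vector $u$, the variable $1/(u^\top(\xi\xi^\top)^{-1}u)$ is $\chi^2_{n-d+1}$. Also, $\det\xi\xi^\top$ is a product of independent $\chi^2_n,\dots,\chi^2_{n-d+1}$ variables [17, Ch. 3]. In particular,

$$
\mathsf E\|(\xi\xi^\top)^{-1}\|^p<\infty\iff N>d+2p,\qquad \mathsf E(\xi\xi^\top)^{-1}=\frac{I}{n-d-1}\quad(n\ge d+2). \tag{A.6}
$$

## Appendix B. Proof of Prop. 1

We smooth $\log\det Q$ with Gaussian noise whose covariance solves the dual filtering problem. The following lemma controls the effect of the interaction on the smoothed function.

For $z\in\mathbb R^{d\times n}$ and $\Gamma\succ0$, put $X=z+\Gamma^{1/2}\xi$ and

$$f(z,\Gamma)=\mathsf E\log\det(XX^\top/n),\qquad \Upsilon=(n-d-1)\,\mathsf E(XX^\top)^{-1}.$$

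**Lemma 1.** *Let $n\ge d+2$ and $q=zz^\top/n$.*

*(a) The function $f$ is smooth, $f\ge\log\det q$, and*

$$\nabla_\Gamma f=\Upsilon,\qquad \mathcal Df=\mathrm{Tr}(\Sigma\Upsilon),\qquad z(\nabla_zf)^\top=2(I-\Gamma\Upsilon).$$

*(b) The matrix $\Gamma\Upsilon(q+\Gamma)$ is symmetric and satisfies $\Gamma\Upsilon(q+\Gamma)\preceq\Gamma$.*

**Proof.** (a) The function $f$ is a Gaussian convolution, so it is smooth. The calculation behind (A.3) gives, for every $\Sigma\succeq0$,

$$\mathcal D\log\det(zz^\top)=(n-d-1)\mathrm{Tr}\big(\Sigma(zz^\top)^{-1}\big).$$

This also holds in the sense of distributions. Indeed, the first two derivatives of $\log\det(zz^\top+\delta I)$ are bounded by $c(1+\|(zz^\top)^{-1}\|)$ uniformly in $\delta>0$, and this bound is Gaussian-integrable by (A.6). Convolution gives the formula for $\mathcal Df$, and the heat equation gives the formula for $\nabla_\Gamma f$.

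Since $\Upsilon\succeq0$, the function $f(z,\epsilon\Gamma)$ increases with $\epsilon$. Letting $\epsilon\to0$ gives $f\ge\log\det q$. The last identity follows by differentiating

$$f(\Lambda z,\Lambda\Gamma\Lambda^\top)=f(z,\Gamma)+2\log|\det\Lambda|$$

at $\Lambda=I$.

(b) The claim is invariant under $(z,\Gamma)\mapsto(\Lambda zO,\Lambda\Gamma\Lambda^\top)$, with $\Lambda$ invertible and $O$ orthogonal. We may therefore take $\Gamma=I$ and $z=[\mathrm{diag}(\mu_1,\dots,\mu_d),\,0]$. Changing the signs of both row $i$ and column $i$ preserves the law of $X$, so $\Upsilon$ is diagonal. By symmetry among the indices, it suffices to prove

$$\Upsilon_{11}\le\frac n{n+\nu},\qquad \nu=\mu_1^2.$$

*Reduction to rank one.* Suppose $d\ge2$. Write the last $d-1$ rows of $X$ as $[w,\,X']$. The column $w$ is standard Gaussian and independent of $X'$. The squared distance from $e_1\in\mathbb R^n$ to the span of these rows is

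$$\pi=\big(1+w^\top(X'X'^\top)^{-1}w\big)^{-1}.$$

The reciprocal of $[(XX^\top)^{-1}]_{11}$ is the squared distance from the first row of $X$ to the same span. Given the other rows, it is distributed as $\chi^2_{n-d+1}(\nu\pi)$. Thus $\Upsilon_{11}$ is the expectation of a nonincreasing function of $\pi$.

Now condition on $w$, and rotate $\mathbb R^{d-1}$ so that $w$ lies along the first axis. Then $|w|^2/(w^\top(X'X'^\top)^{-1}w)$ is the squared distance from the first row of the rotated $X'$ to the span of its other rows. Its law is a mixture of noncentral $\chi^2_{n-d+1}$ laws, and it is central when $\mu_2=\dots=\mu_d=0$. That choice therefore makes $\pi$ stochastically smallest and $\Upsilon_{11}$ largest.

*The rank-one case.* Let $\mu_2=\dots=\mu_d=0$. By Gram–Schmidt, $\det XX^\top$ is the squared length of the first row times a factor whose law does not depend on $\nu$. Hence

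$$f=\mathsf E\log\chi^2_{n+2\omega}+\text{const},$$

where $\omega$ is Poisson with mean $\nu/2$. Since $\mathsf E\log\chi^2_{k+2}-\mathsf E\log\chi^2_k=2/k$, part (a) and Jensen's inequality give

$$1-\Upsilon_{11}=\nu\,\partial_\nu f=\nu\,\mathsf E\frac1{n+2\omega}\ge\frac\nu{n+\nu}.\qquad\square$$

**Step 1. The inverse covariance.** Let

$$\dot\Gamma=-A\Gamma-\Gamma A^\top+\Gamma G\Gamma-\Sigma,\qquad \Gamma_T=\epsilon I.$$

In the original time this is the Kalman–Bucy covariance equation, so $\Gamma_s$ exists and is positive definite on $[0,T]$. By Lemma 1(a), the drift of $f(Z_s,\Gamma_s)$ is

$$
\begin{aligned}
&\mathrm{Tr}(\Upsilon\dot\Gamma)-2\mathrm{Tr}\big((A+\tfrac12QG)(I-\Gamma\Upsilon)\big)+\mathrm{Tr}(\Sigma\Upsilon)\\
&\qquad=-2\mathrm{Tr}A-\mathrm{Tr}(GQ)+\mathrm{Tr}\big(G\Gamma\Upsilon(Q+\Gamma)\big).
\end{aligned}
$$

By Lemma 1(b), the last term is at most $\mathrm{Tr}(G\Gamma)$. Set $U_s=f(Z_s,\Gamma_s)-\log\det Q_s\ge0$. Subtracting (A.3) shows that

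$$U_s+(1-\theta)\int_0^s\mathrm{Tr}(\Sigma Q^{-1})\,du+\int_s^T\mathrm{Tr}(G\Gamma)\,du$$

is a nonnegative local supermartingale up to the first time $Q$ is singular. Such a process has bounded paths, whereas $U_s$ would diverge at that time. Hence $Q\succ0$ throughout $[0,T]$. Fatou's lemma then gives

$$(1-\theta)\,\mathsf E\int_0^T\mathrm{Tr}(\Sigma Q^{-1})\,ds\le\mathsf EU_0+\int_0^T\mathrm{Tr}(G\Gamma)\,ds.$$

The columns of $Z_0+\Gamma_0^{1/2}\xi$ are i.i.d. $\mathcal N(0,S_0+\Gamma_0)$, and those of $Z_0$ are i.i.d. $\mathcal N(0,S_0)$. Therefore $\mathsf EU_0=\log\det(I+\Gamma_0P_0)$.

The Riccati equations give

$$
\begin{aligned}
\tfrac d{ds}\log\det(S+\Gamma)&=-2\mathrm{Tr}A+\mathrm{Tr}(G\Gamma)-\mathrm{Tr}(GS),\\
\tfrac d{ds}\log\det S&=-2\mathrm{Tr}A+\mathrm{Tr}(\Sigma P)-\mathrm{Tr}(GS).
\end{aligned}
$$

Subtracting and integrating,

$$\mathsf EU_0+\int_0^T\mathrm{Tr}(G\Gamma)\,ds=\int_0^T\mathrm{Tr}(\Sigma P)\,ds+\log\det(I+\epsilon P_T).$$

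Letting $\epsilon\to0$ yields

$$\mathsf E\int_0^T\mathrm{Tr}(\Sigma Q^{-1})\,ds\le(1+\gamma_N)\int_0^T\mathrm{Tr}(\Sigma P)\,ds. \tag{B.1}$$

**Step 2. The gain.** Expanding the square gives

$$\mathcal E^K=\mathrm{Tr}(\Sigma Q^{-1})-\mathrm{Tr}(\Sigma P)+\mathrm{Tr}(P\Sigma P\Delta). \tag{B.2}$$

The last term has nonpositive mean by (A.5). Since $\|R^{1/2}KS^{1/2}\|_F^2=\mathrm{Tr}(\Sigma P)$, inequality (B.1) proves (3). If $C=0$, the columns of $Z_s$ are i.i.d. $\mathcal N(0,S_s)$, and (A.6) gives equality.

**Step 3. The cost.** Let $\hat P$ be the cost matrix of $K^{(N)}$. Put $D=\hat P-P$ and $\hat A=A-\Sigma Q^{-1}$. Completing the square gives

$$\dot D=\hat A^\top D+D\hat A+(Q^{-1}-P)\Sigma(Q^{-1}-P),\qquad D_0=0.$$

Thus $D\succeq0$, and $D$ is adapted in the time $s$. Using $\hat AQ+Q\hat A^\top=AQ+QA^\top-2\Sigma$, we obtain

$$d\,\mathrm{Tr}(DQ)=\big[\mathcal E^K-\mathrm{Tr}\big(D(\Sigma+QGQ)\big)\big]ds+\mathrm{Tr}(D\,dM). \tag{B.3}$$

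Localization, Fatou's lemma and (3) give

$$\mathsf E\,\mathrm{Tr}(D_TQ_T)+\mathsf E\int_0^T\mathrm{Tr}(\Sigma D)\,ds\le2\gamma_N\mathcal J(K).$$

The integral equals $2(\mathcal J(K^{(N)})-\mathcal J(K))$, which proves (4). Part (iii) follows with $\zeta=\mathrm{Tr}(D_TQ_T)$, since $D_T\preceq\zeta Q_T^{-1}$.

**Step 4. Sharpness of (4).** Take $A=I/2$, $B=R=I$, $C=0$, and the identity as terminal weight. Then $S=P=\Sigma=I$ and $\mathcal J(K)=dT/2$. The process $Z$ is a stationary ergodic Ornstein–Uhlenbeck process.

Let $\dot H=\hat A^\top H+H\hat A$ with $H_0=(Q_0^{-1}-I)^2$. Variation of constants and stationarity give

$$\mathsf E\,\mathrm{Tr}D_s=\int_0^s\mathsf E\,\mathrm{Tr}H_u\,du.$$

We claim that $a=\int_0^\infty\mathrm{Tr}H_u\,du$ has mean $\gamma_Nd$.

Put $y=\mathrm{Tr}(HQ)\ge0$, so that $\mathsf Ey_0=\gamma_Nd$. As in (B.3), $dy=-\mathrm{Tr}H\,ds+d\mu$, where $\mu$ is a local martingale with $d\langle\mu\rangle\le\frac4n\,y\,\mathrm{Tr}H\,ds$. Hence $\mathsf Ea\le\mathsf Ey_0$, and $y$ converges almost surely. Its limit is zero, because $\mathrm{Tr}H\ge y/\|Q\|$ and $\int_0^\infty\|Q\|^{-1}ds=\infty$ by ergodicity.

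Stop $\mu$ when $|\mu|$ reaches $k$, and let $\mu^*$ be the supremum of the stopped $|\mu|$. Up to that time, $y\le y_0+\mu^*$. The Burkholder–Davis–Gundy (BDG) and Cauchy–Schwarz inequalities give

$$\mathsf E\mu^*\le c\,(\mathsf Ey_0+\mathsf E\mu^*)^{1/2}(\mathsf Ea)^{1/2}.$$

This bounds $\mathsf E\mu^*$ uniformly in $k$. So $\mu$ is a uniformly integrable martingale, and $\mathsf Ea=\mathsf Ey_0$ as claimed.

It follows that $\mathsf E\mathcal J(K^{(N)})/\mathcal J(K)\to1+\gamma_N$ as $T\to\infty$.

For an observable example, fix a large $T$ and take $C=\epsilon I$. As $\epsilon\to0$, the matrices $P$, $Q$, $Q^{-1}$ and $D$ converge uniformly on $[0,T]$, almost surely. By Fatou's lemma, the lower limit of the cost ratio is at least its value at $C=0$. $\square$

## Appendix C. Proof of Prop. 2

We first compare the particles with independent Gaussian samples. Let $\Pi_s\succ0$ be any solution of the Riccati equation satisfied by $P$. Let $h_s$ be the density of a $d\times n$ matrix with i.i.d. $\mathcal N(0,\Pi_s^{-1})$ columns. With $q=zz^\top/n$, define

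$$r_s(z)=\tfrac n2\Big[\theta\,\mathrm{Tr}(Gq)-\mathrm{Tr}\big(\Pi(q-\Pi^{-1})G(q-\Pi^{-1})\big)\Big].$$

**Lemma 2.** *Start (A.1) from a density $\rho_0\le\kappa h_0$. For every measurable $\varphi\ge0$,*

$$\mathsf E\Big[\varphi(Z_s)\,e^{-\int_0^sr_u(Z_u)du}\Big]\le\kappa\int\varphi\,h_s. \tag{C.1}$$

*In particular, $Z_s$ has a density $\rho_s$ satisfying*

$$\rho_s\le\kappa\exp\Big(\tfrac{d+1}2\big(1+\tfrac\theta4\big)\int_0^s\mathrm{Tr}(G\Pi^{-1})\,du\Big)\,h_s. \tag{C.2}$$

**Proof.** The noise is additive. For a fixed noise path, the map $Z_0\mapsto Z_s$ is therefore a diffeomorphism from its open domain onto its image. Its Jacobian is $\exp\int_0^s\nabla\cdot b\,du$, where

$$\nabla\cdot b=-n\,\mathrm{Tr}A-\tfrac n2(1+\theta)\mathrm{Tr}(Gq).$$

Its inverse at $y$ is $\hat Z_s$, where

$$d\hat Z_u=-b(\hat Z_u)\,du+\sigma\,d\hat W_u,\qquad \hat Z_0=y,\qquad \hat W_u=W_{s-u}-W_s,$$

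with coefficients evaluated at time $s-u$. The point $y$ lies in the image precisely on the event $\Omega_y$ that $\hat Z$ does not explode on $[0,s]$. For any continuous function $r$, a change of variables and Tonelli's theorem give

$$
\mathsf E\big[\varphi(Z_s)e^{-\int_0^s r}\big]=\int\varphi(y)\,\mathsf E\Big[\mathbf 1_{\Omega_y}\,\rho_0(\hat Z_s)\,e^{-\int_0^s(r+\nabla\cdot b)_{s-u}(\hat Z_u)du}\Big]dy. \tag{C.3}
$$

Since $\nabla\log h=-\Pi z$,

$$
\begin{aligned}
-\nabla\cdot(bh)&=\tfrac n2h\big[2\mathrm{Tr}A+(1+\theta)\mathrm{Tr}(Gq)-2\mathrm{Tr}(\Pi Aq)-\mathrm{Tr}(\Pi qGq)\big],\\
\mathcal Dh&=\tfrac n2h\big[\mathrm{Tr}(\Pi\Sigma\Pi q)-\mathrm{Tr}(\Sigma\Pi)\big],\\
-\partial_sh&=\tfrac n2h\,\mathrm{Tr}\big(\dot\Pi(q-\Pi^{-1})\big).
\end{aligned}
$$

By the Riccati equation for $\Pi$, these three terms sum to $rh$. Itô's rule then shows that

$$h_{s-u}(\hat Z_u)\exp\Big(-\int_0^u(r+\nabla\cdot b)_{s-v}(\hat Z_v)\,dv\Big)$$

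is a nonnegative local martingale up to explosion. By Fatou's lemma, the inner expectation in (C.3) is at most $\kappa h_s(y)$. This proves (C.1).

For (C.2), apply the scalar inequality $\theta x-(x-1)^2\le\theta+\theta^2/4$ to the matrix $\Pi^{1/2}q\Pi^{1/2}$. It gives $r\le\frac{d+1}2(1+\frac\theta4)\mathrm{Tr}(G\Pi^{-1})$. $\square$

**Proof of (5).** Take $\Pi=P$, $\kappa=1$ and $\varphi=1$ in (C.1). Jensen's inequality gives $\mathsf E\int_0^sr\,du\ge0$. Together with (A.5), this yields

$$\int_0^s\mathsf E\,\mathcal E^S\,du\le\theta\int_0^s\mathrm{Tr}(GS)\,du.$$

**Proof of (6).** Fix $s$, and set

$$\Lambda_u=\Phi_{s,u}^\top P_s\Phi_{s,u},\qquad \Theta_u=P_s^{1/2}\Phi_{s,u}S_u\Phi_{s,u}^\top P_s^{1/2}.$$

Then $\Theta_s=I$ and

$$\dot\Theta_u=P_s^{1/2}\Phi_{s,u}(\Sigma+S_uGS_u)\Phi_{s,u}^\top P_s^{1/2}\succeq0.$$

Hence $\Theta_u\preceq I$, or equivalently $\Lambda_u\preceq P_u$. Since $\Xi_s\succeq0$, it follows that

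$$\|P_s^{1/2}\Xi_sP_s^{1/2}\|_F\le\mathrm{Tr}(P_s\Xi_s)\le\int_0^s\mathcal E^S\,du.$$

Next let $\psi(\Theta)=(\mathrm{Tr}\,\Theta)^2+\mathrm{Tr}\,\Theta^2$. The Gaussian fourth-moment formula, (A.2) and (A.5) give

$$
\begin{aligned}
n\,\mathsf E\|P_s^{1/2}L_sP_s^{1/2}\|_F^2
&\le\psi(\Theta_0)+2\int_0^s\big[\mathrm{Tr}(\Lambda S)\mathrm{Tr}(\Lambda\Sigma)+\mathrm{Tr}(\Lambda S\Lambda\Sigma)\big]du\\
&\le\psi(\Theta_0)+\int_0^s\tfrac d{du}\psi(\Theta_u)\,du=d(d+1).
\end{aligned}\tag{C.4}
$$

The decomposition $\Delta=L-\Xi$ and (5) now give (6). $\square$

## Appendix D. Proof of Prop. 3

In reversed time the law of $Q_s$ does not depend on $T$, so we work on $s\ge0$. Let $\phi_s$ be the flow of $\mathrm{Ricc}$. We use two known consequences of controllability and observability; see [5] and [4, Sec. 2].

**(R1)** There are $\alpha,\beta>0$ such that $\alpha I\preceq\phi_s(q)\preceq\beta I$ for all $q\succeq0$ and $s\ge1$. We choose them so that also $\alpha I\preceq S_s\preceq\beta I$ for all $s\ge0$.

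**(R2)** There is $\lambda>0$ such that the transition matrix of $-A-\phi_s(q)G$ from time $u$ to time $s\ge u$ has norm at most $ce^{-\lambda(s-u)}$, uniformly for $q\succeq0$ in a bounded set. Consequently, $\|\partial_q\phi_s(q)\|\le c^2e^{-2\lambda s}$ on that set.

**Step 1. The covariance.** Since $Q\succeq0$ and $\Xi\succeq0$, the decomposition (A.4) gives

$$\|Q\|\le\beta+\|L\|,\qquad \|\Xi\|\le\beta+\|L\|.$$

By (R2), BDG and Minkowski's inequality,

$$\sup_s\|L_s\|_{L^{2k}}\le c_kn^{-1/2}\Big(1+\sup_s\|Q_s\|_{L^k}^{1/2}\Big).$$

For $k=1$, the supremum on the right is bounded by (A.5). Induction over $k=1,2,4,\dots$ gives $\sup_s\|L_s\|_{L^k}\le c_kn^{-1/2}$ for every $k$.

By (R2), choose $\tau\ge1$ such that $\|\partial_q\phi_\tau\|\le1/8$ on $\{0\preceq q\preceq\beta I\}$. Put $\ell_s=\sup_{s\le u\le s+\tau}\|L_u\|$. On this interval $\Phi_{u,s}$ and its inverse are bounded, and $\Phi_{u,s}^{-1}L_u\Phi_{u,s}^{-\top}$ is a martingale. Doob's inequality gives $\|\ell_s\|_{L^k}\le c_kn^{-1/2}$.

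We have the pathwise bound

$$\sup_{s\le u\le s+\tau}\|\Xi_u\|\le c\,(\|\Xi_s\|+\ell_s^2). \tag{D.1}$$

For $\ell_s>1$, it follows from $\|\Xi\|\le\beta+\ell_s$. For $\ell_s\le1$, the matrix $\Xi$ is bounded, so $\|\dot\Xi\|\le c(\|\Xi\|+\ell_s^2)$ and Gronwall's inequality applies.

For small $\delta>0$, the flow exists up to time $\tau$ on the convex compact set $\{-\delta I\preceq q\preceq\beta I\}$, and $\|\partial_q\phi_\tau\|\le1/4$ there. Suppose $\ell_s\le\delta$. Then $\tilde S=S-\Xi=Q-L$ stays in this set on $[s,s+\tau]$ and solves

$$\dot{\tilde S}=\mathrm{Ricc}(\tilde S)+\Xi GL+LG\Xi-LGL.$$

The Alekseev–Gröbner formula, also used in [1], together with (D.1) gives

$$\|\Xi_{s+\tau}\|\le\big(\tfrac14+c\,\ell_s\big)\|\Xi_s\|+c\,\ell_s^2.$$

Decrease $\delta$ so that $c\delta\le1/4$. If instead $\ell_s>\delta$, then $\|\Xi_{s+\tau}\|\le\beta+\ell_s\le c'\ell_s^2$. In both cases,

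$$\|\Xi_{s+\tau}\|\le\tfrac12\|\Xi_s\|+c''\ell_s^2.$$

Iterating, and using (D.1) with $\Xi_0=0$ on the first interval, gives $\sup_s\|\Xi_s\|_{L^k}\le c_k/n$. Together with (C.4), this proves part (i).

**Step 2. Inverse moments for large $N$.** Let

$$V_s=\mathrm{Tr}(P_sQ_s)-\log\det(P_sQ_s)-d\ge0.$$

Then $\|Q_s^{-1}\|\le ce^{V_s}$. The drift of $\mathrm{Tr}(PQ)$ is $-\mathrm{Tr}((G+P\Sigma P)\Delta)-\mathcal E^S$. Combining this with (A.3) and (B.2),

$$dV=\big[-\mathcal E^S-\mathcal E^K+\theta\,\mathrm{Tr}(\Sigma Q^{-1})\big]ds+\mathrm{Tr}\big((P-Q^{-1})dM\big),\qquad d\langle V\rangle=\tfrac4n\mathcal E^K\,ds.$$

The inequality $x^{-1}\le2(x+x^{-1}-2)+2$ for $x>0$, applied to $P^{1/2}QP^{1/2}$, gives

$$\mathrm{Tr}(\Sigma Q^{-1})\le2\mathcal E^K+2\mathrm{Tr}(\Sigma P).$$

So for $n\ge2k+2d+2$, the drift of $e^{kV}$ is at most $k\,\mathrm{Tr}(\Sigma P)e^{kV}$. By localization,

$$\mathsf E[e^{kV_{s+u}}\mid\mathcal F_s]\le c_ke^{kV_s},\qquad 0\le u\le2, \tag{D.2}$$

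where $\mathcal F_s$ is the filtration generated by $Z_0$ and $W$.

Let $\mathcal G=\{\frac\alpha2I\preceq q\preceq2\beta I\}$. We claim that

$$\mathsf P(Q_{s+2}\notin\mathcal G\mid\mathcal F_s)\le\epsilon_n$$

for a deterministic sequence $\epsilon_n\to0$ that does not depend on $s$.

Apply (A.4) from time $s$, with the reference solution $\phi_u(Q_s)$. This gives $\mathsf E[Q_{s+1}\mid\mathcal F_s]\preceq\phi_1(Q_s)\preceq\beta I$. Hence the event $\mathrm{Tr}\,Q_{s+1}>\varrho$ has conditional probability at most $d\beta/\varrho$. On its complement, apply (A.4) and (D.1) from time $s+1$, with the bounded reference solution $\phi_u(Q_{s+1})$. This gives

$$\mathsf E\big[\|Q_{s+2}-\phi_1(Q_{s+1})\|\mid\mathcal F_{s+1}\big]\le c_\varrho n^{-1/2}.$$

The claim follows from (R1) and Markov's inequality, on letting $n\to\infty$ and then $\varrho\to\infty$.

Cauchy–Schwarz and (D.2), with exponent $2k$, now give

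$$\mathsf E[e^{kV_{s+2}}\mid\mathcal F_s]\le c'_k+(c_{2k}\epsilon_n)^{1/2}e^{kV_s}.$$

For large $n$, the coefficient of $e^{kV_s}$ is at most $1/2$. Also $\mathsf Ee^{kV_0}$ is bounded for large $n$, by Cauchy–Schwarz and the chi-square laws of the Wishart trace and determinant. Iterating, and using (D.2) on $[0,2]$, we find $n_0(k)$ such that

$$\sup_{n\ge n_0(k)}\ \sup_{s\ge0}\ \mathsf E\|Q_s^{-1}\|^k<\infty. \tag{D.3}$$

**Step 3. Inverse moments for fixed $N$.** In this step constants may depend on $n$. We prove that

$$\rho_s(z)\le c\,g(z)\quad\text{for all }s\ge0,\qquad g(z)=e^{-\|z\|_F^2/(4\beta)}. \tag{D.4}$$

*Bracket condition.* Let $\mathcal M$ be the smallest $C^\infty$-module of vector fields that contains the noise fields and is closed under brackets with its own elements and with $b$. Let $\mathcal V$ be the space of $v\in\mathbb R^d$ such that the constant field $va^\top$ belongs to $\mathcal M$ for every $a\in\mathbb R^n$. It contains the range of $B$.

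Fix $v\in\mathcal V$ and put $w=z^\top Gv$. Modulo fields of the form $v\,a(z)^\top$, which lie in $\mathcal M$,

$$[va^\top,b]\equiv-Ava^\top-\tfrac1{2n}\,z(aw^\top+wa^\top).$$

If $Gv=0$, this shows that $Av\in\mathcal V$. Otherwise $v^\top Gv>0$, and a further bracket with $va'^\top$ shows that $z(aa'^\top+a'a^\top)\in\mathcal M$ for all $a,a'$. By the module property, $z(aw^\top+wa^\top)\in\mathcal M$, so again $Av\in\mathcal V$. Controllability gives $\mathcal V=\mathbb R^d$. Hence the parabolic Hörmander condition holds everywhere.

*Bound on balls.* By Hörmander's theorem [16], every distributional solution of $\partial_s\rho=-\nabla\cdot(b\rho)+\mathcal D\rho$ is smooth. The integrable solutions on an open cylinder form a Banach space. By the closed graph theorem, their supremum on a smaller closed cylinder is at most a constant times their $L^1$ norm.

The equation is invariant under time shifts, and our solution has mass at most $2$ on $(s-1,s+1)\times\mathbb R^{d\times n}$. So $\rho_s$ is bounded on each ball, uniformly in $s\ge1$. Here weak continuity in $s$ identifies the smooth solution with the density of $Z_s$ at every time.

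*Bound at infinity.* Let $\kappa_s=\operatorname{ess\,sup}\rho_s/g$. By (C.2) with $\Pi=P$, we have $\sup_{s\le1}\kappa_s<\infty$. Now restart Lemma 2 at time $s$ with $\Pi_0=I/(2\beta)$. By (R1), $\Pi_1\succeq I/\beta$, and hence

$$\rho_{s+1}\le c\,\kappa_s\,g^2.$$

Outside a fixed ball this is at most $\frac12\kappa_sg$. Inside that ball the preceding bound applies. Therefore $\kappa_{s+1}\le\max(\kappa_s/2,\,c')$, which proves (D.4).

By (A.6) and (D.4), $\sup_s\mathsf E\|Q_s^{-1}\|^p<\infty$ whenever $N>d+2p$.

**Step 4. Proof of (ii).** We have $Q^{-1}-P=-Q^{-1}\Delta P$. For $n\ge n_0(2p)$, Cauchy–Schwarz, Step 1 and (D.3) give

$$\mathsf E\|Q_s^{-1}-P_s\|^p\le c_pn^{-p/2}.$$

Step 3 covers the finitely many remaining $N>d+2p$, after increasing $c_p$. The gain error is $-R^{-1}B^\top(Q^{-1}-P)$, so (7) follows.

**Step 5. Proof of (iii).** Fix $s$, and take $r=0$ in (C.3). With zero noise and $y=0$, the reversed equation has the zero solution. By continuous dependence, there is $\delta>0$ such that $\hat Z$ stays in the unit ball on $[0,s]$ whenever $\|y\|_F\le\delta$ and $\sup_u\|\hat W_u\|\le\delta$. The latter event has positive probability. Hence $\rho_s\ge c>0$ on a ball around the origin.

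Choose a unit vector $u$ in the range of $B$. The function $z\mapsto(u^\top(zz^\top)^{-1}u)^p$ is homogeneous of degree $-2p$. Its Gaussian integral is $\mathsf E(\chi^2_{N-d})^{-p}$, which is infinite when $N\le d+2p$. By polar coordinates, its integral over every ball around the origin is then infinite too. Thus

$$\mathsf E\,(u^\top Q_s^{-1}u)^p=\infty.$$

Finally, $u^\top Q_s^{-1}u\le\|Q_s^{-1}\|$. Since $u$ lies in the range of $B$, also $u^\top Q_s^{-1}u\le c\,\|R^{-1}B^\top Q_s^{-1}\|$. Both expectations in (7) are therefore infinite. $\square$
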